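\documentclass[10pt,twoside]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\RR}{RR}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\one}{\mathbf 1}
\newcommand{\X}{\mathcal X}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\allowdisplaybreaks[1]

\title{Strategic Repayment with Mutual Claims:\\
Which Payment Freezes Survive Every Realisation of a Graphon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nondegenerate equilibria of the graphon repayment game of
\citet{elkaissi2026b} persist when debtors' liabilities are drawn
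independently with growing concentration. We determine which equilibria
persist when no sampling law is assumed. The analyst knows a bounded directed
liability kernel and its mutual, or bilaterally nettable, part. A realisation
is any sequence of finite networks with bounded debtor totals in which banks'
characteristics, and their gross and mutual claims on each sector, match the
graphon with vanishing mean absolute error. A vanishing fraction of banks may
thus have exceptional liquidity. Call a profile a potential equilibrium if it
maximises the potential of the mutual claims, given its own receipts on
one-way claims. For continuous monotone responses running from zero to full
payment, a profile is the limit of all equilibria along some realisation
exactly when it is a potential equilibrium. It is a limit of exact equilibria
along every realisation exactly when it is the only potential equilibrium.
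This needs no contraction, margin or genericity condition, and it gives sharp
bounds on least and greatest repayment. With finitely many sectors and generic
liquidity, the upper bound on least repayment separates targets that some
matching network meets with a bounded number of guaranteed banks from targets
that require a positive fraction of the banks in every matching network.
\par\vspace{6pt}
{\small (JEL C72, D85, E42, G21)\par}
\vspace{2pt}
{\footnotesize\textit{Keywords:} directed graphons, financial networks,
payment freezes, reciprocity, equilibrium selection, partial identification.\par}
\end{abstract}

\section{Introduction}
A payment freeze can show up in draw after draw of a stress test and be absent
from the network that the test is meant to describe. In the settlement game of
\citet{elkaissi2026a}, a bank that expects lower receipts keeps more cash and
pays less, so a freeze and full early payment can both be equilibria.
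\citet{elkaissi2026b} carries the game to directed graphons and proves that
nondegenerate graphon equilibria have exact finite counterparts when each
debtor's liabilities are drawn independently with growing concentration.
Independence is an assumption about who owes whom. A network can reproduce
every bank's exposure to every sector and still arrange those exposures in
long chains.

Which equilibria follow from the exposures themselves? We suppose that the
analyst knows each bank's gross claims on each sector and the part that could
be netted bilaterally, and that bounded kernels describe both. We consider all
growing networks with bounded debtor totals that match these data and the
banks' characteristics with vanishing mean absolute error. The networks can be
dense or sparse, and a vanishing fraction of their banks can have exceptional
liquidity.

The answer depends on the split between mutual and one-way claims. Mutual
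claims define a potential. A \emph{potential equilibrium} maximises it when
receipts on one-way claims are held at the level that the profile itself
generates. Theorem~\ref{thm:main} shows that the potential equilibria are
precisely the profiles that can be the sole limit of finite equilibria. A
profile survives in all the networks if and only if it is the unique potential
equilibrium. The theorem covers continuous monotone responses that run from
zero to full payment, and it allows ties and unstable equilibria.
Theorem~\ref{thm:bounds} gives the exact range of limiting least and greatest
repayment rates.

Without mutual claims, any graphon equilibrium can be the sole limit, and none
survives once there are two. With fully mutual claims and generic liquidity,
exactly one survives. In a homogeneous core where both corners are equilibria,
the freeze survives if and only if \(\theta>1-\varrho/2\). Here \(\varrho\) is
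the mutual share of claims within the core, and \(\theta\) is the recovery rate
on those claims at which a bank pays half its obligations. The core freeze in
the stress test of \citet{elkaissi2026b} survives only if
\(\varrho>1325/1326\).

With finitely many sectors and generic liquidity, the same object separates
cheap interventions from expensive ones (Theorem~\ref{thm:few}). A target
below the repayment rate of the greatest potential equilibrium is met, in some
network matching the data exactly, by guaranteeing a number of banks that does
not grow with the system. A target above it requires a positive fraction of
the banks in every such network. If some debtor sector pays in full from its
own cash, a bounded rewiring that preserves all balance-sheet totals can
replace the guarantees.

\paragraph{Related literature.}
Graphon equilibria describe independently sampled networks under uniqueness
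\citep{pariseozdaglar2023}, and approximately under multiplicity
\citep{rokadeparise2023}. \citet{aminiwu2026} obtain sparse local limits under
a coalescence condition. \citet{ahnchenkim2023} and \citet{hu2024} study
worst-case losses over networks with given aggregates.
\citet{jacksonpernoud2024} and \citet{elkaissi2026c} design interventions that
remove freezes on a known network.

The closest results concern undirected networks. \citet{morris2000} shows that
the contagion threshold is at most one half, and \citet{oyamatakahashi2015}
relate contagion to monotone potential maximisers. For binary coordination
with independent and identically distributed payoff shocks,
\citet{peski2021} proves that a strict maximiser of a scalar potential is an
approximate equilibrium outcome on every fine undirected network. Under a
further condition it is the only outcome on some lattices. This is the
counterpart of our fully mutual case with one population. Our case without
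mutual claims resembles the structure theorem of \citet{weinsteinyildiz2007},
and survival is modelled on robustness in the sense of \citet{kajiimorris1997}.
A directed game generally has no potential. Our contribution is the fixed-point
notion that replaces the potential maximiser, and an exact characterisation for
a continuum of types and every degree of reciprocity.

Two techniques are borrowed. The summation by parts in Lemma~\ref{lem:front}
extends the one in \citet[Section~5.2]{peski2021}, which has a close analogue
in threshold saturation for spatially coupled codes
\citep{kudekar2011,yedla2014}. The quantile rearrangement in
Lemma~\ref{lem:rearrange} goes back to \citet{lorentz1953} and underlies
continuous submodular minimisation \citep{bach2019}.

\section{The strategic settlement model}
\label{sec:model}

\subsection{Early repayment in reduced form}

Bank \(i\) owes \(L_{ij}\ge0\) to bank \(j\), with \(L_{ii}=0\). Its totals are
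\(\bar p_i=\sum_jL_{ij}\) and \(\bar z_i=\sum_jL_{ji}\). When each bank \(j\)
pays a fraction \(s_j\) early, bank \(i\) receives \(z_i=\sum_jL_{ji}s_j\). A
debtor has opening liquidity \(e_i\) and reserve target
\(h_i+\nu_i(\bar z_i-z_i)\), with \(h_i,\nu_i\ge0\). Write \(\clip\) for
projection onto \([0,1]\). By \citet[Proposition~4]{elkaissi2026a}, its best
response is
\begin{equation}
 B_i(s)=\clip\!\left(\frac{q_i+z_i}{m_i}\right),\qquad
 q_i=\frac{e_i-h_i-\nu_i\bar z_i}{1+\nu_i},\qquad
 m_i=\frac{\bar p_i}{1+\nu_i}.
 \label{eq:settlement}
\end{equation}
For \(h=\nu=0\) and \(e\ge0\), this is the clearing rule of
\citet{eisenbergnoe2001}.

We work with a wider class of responses. Let \(\mathcal M\) be a compact convex
subset of a Euclidean space. Let \(C:\mathcal M\times[0,1]\to\mathbb R\) be
continuous, and strictly convex and \(\Lambda\)-Lipschitz in its second
argument. A bank with \emph{marks} \((q_i,m_i)\in\mathbb R\times\mathcal M\)
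chooses
\begin{equation}
 B_i(s)=F(m_i,q_i+z_i),\qquad
 F(m,y)=\argmax_{0\le u\le1}\,\{uy-C(m,u)\}.
 \label{eq:response}
\end{equation}
The function \(F\) is continuous and nondecreasing in \(y\). It equals zero for
\(y\le-\Lambda\) and one for \(y\ge\Lambda\), so it is uniformly continuous. We
call \(q_i\) the bank's liquidity. The \emph{settlement game}
\eqref{eq:settlement} has \(C(m,u)=mu^2/2\) and \(\mathcal M\subset(0,\infty)\).
A pure creditor's action affects nobody. In the settlement game we give it a
fixed \(m_i\) and \(q_i=-\Lambda-\bar z_i\), so that it chooses zero.

\subsection{Mutual claims and the graphon economy}

The \emph{mutual} claim between banks \(i\) and \(j\) is
\(\min\{L_{ij},L_{ji}\}\). The rest of a claim is \emph{one-way}. A bank's
mutual claims on a sector equal its gross claims less its claims after
bilateral netting. Settlement itself remains gross.

Let \(I=[0,1]\). A \emph{graphon economy} consists of a bounded measurable
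kernel \(L\ge0\) on \(I^2\), a symmetric measurable kernel \(S\) with
\(0\le S\le L\), and bounded measurable marks \(q:I\to\mathbb R\) and
\(m:I\to\mathcal M\). Type \(x\) owes \(L(x,y)\) to type \(y\), of which
\(S(x,y)\) is mutual. The total, mutual and one-way receipt operators are
\[
 (Kf)(x)=\int_IL(y,x)f(y)\,dy,\qquad (Sf)(x)=\int_IS(y,x)f(y)\,dy,\qquad D=K-S .
\]
Let \(\X\) be the set of measurable profiles \(I\to[0,1]\), up to null sets. On
\(\X\), convergence in \(L^1\) and in \(L^2\) coincide. An \emph{equilibrium} is
a fixed point of \(B(s)=F(m,q+Ks)\). This map is monotone and continuous, so
its iterates from \(0\) and \(\one\) converge to the least and greatest
equilibria \(s^-\) and \(s^+\). The repayment rate is
\(\RR(s)=\int Ks/\int K\one\), and we assume that the graphon economy has
positive total liabilities. In the settlement game we take \(e,h,\nu\) bounded
and \(\bar p\) bounded away from zero on the set \(A\) of debtors.

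An \(n\)-bank economy is itself a graphon economy. Assign bank \(i\) to the
\(i\)-th of \(n\) equal cells of \(I\), and use the kernel values \(nL_{ij}\)
and \(n\min\{L_{ij},L_{ji}\}\). Best responses are then step profiles, so the
equilibria are exactly those of the finite game. A subscript \(n\) marks the
objects of such an economy.

\subsection{Potential equilibria}

Write \(\langle\cdot,\cdot\rangle\) for the inner product of \(L^2(I)\). For a
bounded profile \(y\) of outside resources, the potential of the mutual claims
is
\[
 \Psi(t\mid y)=\langle t,y\rangle+\tfrac12\langle t,St\rangle-\int_IC(m,t),
 \qquad t\in\X .
\]
A profile \(s\) is a \emph{potential equilibrium} if it maximises
\(\Psi(\cdot\mid q+Ds)\) over \(\X\). To interpret this, let
\[
 \Gamma_s(t)=\int_I\big[C(m,t)-C(m,s)-(t-s)(q+Ks)\big]
\]
be the total loss in the objective \eqref{eq:response} from playing \(t\)
against the receipts of \(s\). Expanding the quadratic term shows that \(s\) is
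a potential equilibrium if and only if
\begin{equation}
 \Gamma_s(t)\ \ge\ \tfrac12\langle t-s,S(t-s)\rangle\qquad\text{for all }t\in\X .
 \label{eq:test}
\end{equation}
Ordinary equilibrium is the same condition with zero on the right.

The factor one half has a simple origin. Suppose banks move from \(t\) to \(s\)
one after another. Almost all one-way claims can be arranged so that the debtor
moves before the creditor. In a mutual pair, one bank has to move first. On
average a bank then faces receipts \(Ks+\frac12S(t-s)\) when its turn comes, and
\eqref{eq:test} says that the move pays in aggregate.

\begin{proposition}[Extremal potential equilibria]
\label{prop:structure}
For each bounded \(y\), the function \(\Psi(\cdot\mid y)\) has a least and a
greatest maximiser, \(H^-(y)\) and \(H^+(y)\), both nondecreasing in \(y\).
Every maximiser solves \(t=F(m,y+St)\), so every potential equilibrium is an
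equilibrium. There are least and greatest potential equilibria \(\hat s^-\) and
\(\hat s^+\). They are the limits of the iterations
\(v\mapsto H^-(q+Dv)\) from \(0\) and \(v\mapsto H^+(q+Dv)\) from \(\one\), and
they are nondecreasing in \(q\). In \eqref{eq:test} it suffices to check
\(t\le s\) and \(t\ge s\).
\end{proposition}

\section{From bank reports to finite networks}
\label{sec:reports}

A \emph{sector} is an interval of types. A \emph{realisation} of a graphon
economy is a sequence of finite economies, indexed by an unbounded set of sizes
\(n\), with the following properties.
\begin{enumerate}
\item[(R1)] Debtor totals are bounded uniformly over banks and sizes.
\item[(R2)] The marks converge: \(q_n\to q\) and \(m_n\to m\) in \(L^1\).
\item[(R3)] For every sector \(E\), \(K_n\one_E\to K\one_E\) and
\(S_n\one_E\to S\one_E\) in \(L^1\).
\end{enumerate}
The values of \(K_n\one_E\) and \(S_n\one_E\) at a bank are its gross and mutual
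claims on sector \(E\). It can report both without naming a counterparty.

\citet{elkaissi2026b} proves cut-norm convergence of the sampled liabilities
under growing concentration. That gives the first limit in (R3) uniformly over
all sets of banks. We require it only for sectors fixed in advance, which
allows clusters, chains and bounded degrees. The definition does ask for more
than balance-sheet totals. It also leaves out sampling at fixed concentration,
where claims stay dispersed around their graphon values.

By (R1), the operators \(K_n\) and \(S_n\) are uniformly bounded on \(L^1\).
Combinations of sector indicators are dense, so along any realisation
\begin{equation}
 f_n\to f\text{ in }L^1\quad\Longrightarrow\quad
 K_nf_n\to Kf\ \text{ and }\ S_nf_n\to Sf\ \text{ in }L^1 .
 \label{eq:strong}
\end{equation}

A profile \(s\in\X\) \emph{survives} if every realisation has exact finite
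equilibria converging to \(s\). It is \emph{selectable} if there is a
realisation along which every sequence of equilibria converges to \(s\). We
write \(f_n\preceq g_n\) for \(\|(f_n-g_n)_+\|_1\to0\).

\section{Which equilibria survive every realisation?}
\label{sec:main}

\subsection{Selection, survival and sharp bounds}

\begin{theorem}[Selection and survival]
\label{thm:main}
Consider a graphon economy with a bounded kernel and responses
\eqref{eq:response}, and let \(s\in\X\).
\begin{enumerate}
\item[(i)] The profile \(s\) is selectable if and only if it is a potential
equilibrium.
\item[(ii)] The profile \(s\) survives if and only if it is the unique potential
equilibrium, that is, \(s=\hat s^-=\hat s^+\).
\end{enumerate}
\end{theorem}

When there are several potential equilibria, no profile survives. Their
extremes still bound the extremal finite equilibria.

\begin{theorem}[Sharp bounds on extremal repayment]
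\label{thm:bounds}
Under the same assumptions, every realisation satisfies
\begin{equation}
 s^-\preceq s_n^-\preceq\hat s^+,\qquad \hat s^-\preceq s_n^+\preceq s^+ .
 \label{eq:bounds}
\end{equation}
Each of the four bounds is the limit along some realisation. Across
realisations, the limits of the least repayment rate \(\RR_n(s_n^-)\) form
exactly the interval \([\RR(s^-),\RR(\hat s^+)]\). The limits of the greatest
rate form exactly \([\RR(\hat s^-),\RR(s^+)]\).
\end{theorem}

The proofs have two parts. The first finds an equilibrium that no wiring can
displace. The second builds a network that selects a given potential
equilibrium.

\subsection{An equilibrium in every network}

\begin{proposition}[Bounds for finite potential equilibria]
\label{prop:confine}
Along any realisation, any potential equilibria \(\hat s_n\) of the finite
economies satisfy \(\hat s^-\preceq\hat s_n\preceq\hat s^+\).
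\end{proposition}

The difficulty is that the finite potentials need not converge uniformly. High
payers within a sector may hold their mutual claims on each other, and the
reports would not show it. The most that such sorting can achieve is to match
banks of equal repayment rank across sectors. The finite potential is then an
average of graphon potentials over ranks, so it cannot exceed their maximum.

\subsection{A network that selects}
\label{sec:template}

Fix an integer \(k\ge3\). Put \(w(j)=1/(2k)\) for \(1\le|j|\le k\) and
\(w(j)=0\) otherwise, and write \((w*u)_\xi=\sum_jw(j)u_{\xi+j}\). Place a copy
of the graphon economy at each \emph{site}
\((a,\xi)\in\mathbb Z_k\times\mathbb Z_{k^2}\). Spread the mutual claims
\(S'=(1-1/k)S\) over nearby values of \(\xi\), and let all other debts run from
\(a\) to \(a+1\). Call a site an \emph{anchor} if \(a=0\) or
\(\xi\in\{-k+1,\ldots,0\}\). Anchors make up at most a fraction \(2/k\) of the
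sites. The game anchored at \(s\) sets \(u_{a,\xi}=s\) at the anchors and
requires
\begin{equation}
 u_{a,\xi}=F\big(m,\;q+(K-S')u_{a-1,\xi}+S'(w*u_a)_\xi\big)
 \label{eq:anchored}
\end{equation}
at all other sites.

\begin{proposition}[Exact selection in the anchored game]
\label{prop:select}
If \(s\) is a potential equilibrium, then for every \(k\ge3\) the game anchored
at \(s\) has the unique solution \(u\equiv s\).
\end{proposition}

The same arrangement of sites works for every economy and every potential
equilibrium. Turning a share \(1/k\) of the mutual claims into one-way claims
outweighs the error from a finite window and breaks ties in favour of \(s\).
The conclusion is exact, so no error is amplified from one value of \(a\) to the
next, even when \(s\) is unstable. In the finite version, the anchor banks have
liquidity so high or so low that they pay one or zero regardless of receipts.

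\subsection{The role of mutual claims}

\begin{corollary}[From one-way to mutual claims]
\label{cor:mutual}
If \(S=0\), every equilibrium is selectable, and an equilibrium survives if and
only if it is unique. Raising \(S\) at fixed \(L\) and fixed marks weakly
shrinks the selectable set and preserves survival. If \(S=L\), then for all but
countably many \(\lambda\in\mathbb R\) exactly one equilibrium survives at
liquidity \(q+\lambda\).
\end{corollary}

\begin{corollary}[Unavoidable shortfalls]
\label{cor:full}
In the settlement game, full early payment is selectable if and only if
\begin{equation}
 \int_A\frac{(e+\bar z-\bar p-h)\,d+\tfrac12\bar p\,d^2}{1+\nu}
 \ \ge\ \tfrac12\langle d,Sd\rangle
 \qquad\text{for all }d\in\X\text{ with }d\le\one_A .
 \label{eq:full}
\end{equation}
If \eqref{eq:full} fails, every realisation has
\(\limsup_n\RR_n(s_n^-)\le\RR(\hat s^+)<1\).
\end{corollary}

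At \(S=0\), condition \eqref{eq:full} reduces to the corner test
\(e+\bar z\ge\bar p+h\) of \citet{elkaissi2026a}. With mutual claims, full
payment can pass that test while every realisation also has an equilibrium with
a shortfall bounded away from zero.

\section{When a few banks end a freeze}
\label{sec:few}

Theorem~\ref{thm:main} lets the number of exceptional banks grow. With finitely
many sectors it can be kept bounded, and the reports can be matched exactly.

An \emph{\(N\)-sector economy} has kernels and marks that are constant on \(N\)
equal cells. Write \(NL_{ij}\) and \(NS_{ij}\) for the kernel values, where
\(L_{ii}\) may now be positive. An \emph{exact network of order \(r\)} has \(r\)
banks in each sector, carrying that sector's marks. Each bank in sector \(j\)
owes \(L_{ji}\) to sector \(i\) and holds claims \(L_{ij}\) on it, of which
\(S_{ij}\) are mutual. Best-response iteration from zero is constant on
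sectors, so every exact network has least equilibrium \(s^-\).

A \emph{guarantee} raises a bank's liquidity until it pays in full without
receipts. Let \(G_r(R)\) be the smallest number of guarantees, over all exact
networks of order \(r\), after which every equilibrium has repayment rate at
least \(R\). Write \(\hat s^+[q]\) to show the dependence on liquidity, and set
\[
 R^\star=\RR(\hat s^+[q]),\qquad
 R_\star=\lim_{\varepsilon\downarrow0}\RR(\hat s^+[q-\varepsilon])\le R^\star .
\]
The function \(\lambda\mapsto\RR(\hat s^+[q+\lambda])\) is monotone. Hence
\(R_\star=R^\star\) at liquidity \(q+\lambda\) for all but countably many
\(\lambda\). This is what we mean by generic liquidity.

\begin{theorem}[A bounded number or a positive fraction]
\label{thm:few}
Consider an \(N\)-sector economy.
\begin{enumerate}
\item[(i)] If \(R>R^\star\), there is \(c>0\) such that \(G_r(R)\ge cr\) for all
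\(r\).
\item[(ii)] If \(R<R_\star\), there is \(G<\infty\) such that \(G_r(R)\le G\) for
all large \(r\).
\item[(iii)] Suppose that \(R<R_\star\) and that some sector with positive
liabilities pays in full without receipts. There is \(G<\infty\) such that, for
all large \(r\), changing at most \(G\) entries of some exact network of order
\(r\) gives every equilibrium a repayment rate of at least \(R\). The change
preserves the zero diagonal and each bank's marks, total liabilities and total
claims. No guarantee is used.
\end{enumerate}
\end{theorem}

The theorem does not address targets in \([R_\star,R^\star]\), which is
generically a single point. The proof of (ii) arranges the banks on a ring and
shows that a short guaranteed segment starts a recovery that travels all the
way round. Part (iii) has a consequence for an analyst who sees only the two
balance-sheet totals.

\begin{corollary}[Balance-sheet totals alone]
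\label{cor:totals}
Take a finite economy in which some debtor pays in full without receipts.
Replicate each bank \(r\) times, with its marks and its two totals. Let
\(R_r^-\) and \(R_r^+\) be the suprema of the least and greatest repayment rates
over all liability matrices with these totals. Then \(R_r^-\) and \(R_r^+\)
converge to the same limit.
\end{corollary}

In large replicas, any repayment rate that some reconstruction supports in its
best equilibrium is thus nearly secured by another reconstruction in its worst.

\section{Network comparisons and stress testing}
\label{sec:examples}

\subsection{A threshold for a homogeneous core}

Consider a settlement game with a \emph{core} \(A_0\subseteq A\) of positive
measure, and suppose that best responses outside the core do not depend on the
profile. Let the marks, and the receipts from those outside responses, be
constant on \(A_0\). Let \(L\) and \(S\) be constant on \(A_0\times A_0\), with
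ratio \(S/L=\varrho\). A core bank then responds to average core repayment
\(u\) with \(\clip(g+bu)\). Assume \(g\le0\) and \(g+b\ge1\), so that a core
freeze and full core payment are both equilibria. A core bank pays one half at
\[
 \theta=\frac{1/2-g}{b}.
\]

\begin{proposition}[Critical mutual share]
\label{prop:core}
The core freeze is selectable if and only if \(\theta\ge\varrho/2\), and it
survives if and only if \(\theta>1-\varrho/2\). Full core payment is selectable
if and only if \(\theta\le1-\varrho/2\), and it survives if and only if
\(\theta<\varrho/2\).
\end{proposition}

The reports leave the outcome open for \(\theta\) in a band of width
\(1-\varrho\). At \(\varrho=1\) the band closes to the risk-dominance threshold.

\subsection{Two stress tests revisited}

The coexistence experiment of \citet{elkaissi2026b} has three debtor blocks.
After sharpening, each block owes only its successor and the pure creditors.
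The equilibrium repayment fractions are \(0\), \(103/187\) and \(1\), and all
three persist under independent sampling with growing concentration. No two
blocks owe each other, so \(S=0\). By Corollary~\ref{cor:mutual}, each of the
three is the sole limit along some realisation, including the unstable middle
one.

In the sharpened core--periphery economy of the same paper, the periphery pays
in full from its own cash. A core bank has
\((\bar p,e,h,\nu)=(4,3.95,2.05,1.55)\), claims of \(52/15\) on the core and
claims of \(21/20\) on the periphery. This gives
\[
 g=-\frac{727}{1200},\qquad b=\frac{221}{100},\qquad\theta=\frac{1327}{2652}.
\]
The core freeze has aggregate repayment \(7/11\), and it survives exactly when
\(\varrho>1325/1326\). For any lower mutual share, the limits of the least
repayment rate fill \([7/11,1]\). Theorem~\ref{thm:few}(iii) then applies with
\(R_\star=1\). For each \(R<1\), a bounded rewiring at fixed totals lifts least
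repayment in some exact network from \(7/11\) to at least \(R\).
Table~\ref{tab:core} varies the opening liquidity of the core.

\begin{table}[htbp]
\centering
\caption{Survival in the core--periphery economy (rounded thresholds)}
\label{tab:core}
\begin{tabular}{@{}rrll@{}}
\toprule
Core liquidity \(e\) & \(\theta\) & Core freeze survives & Full payment survives\\
\midrule
2.00 & 0.7210 & \(\varrho>0.5581\) & never\\
3.00 & 0.6078 & \(\varrho>0.7843\) & never\\
3.95 & 0.5004 & \(\varrho>0.9992\) & never\\
5.00 & 0.3816 & never & \(\varrho>0.7632\)\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{What to report.}
A stress test based on a fitted kernel should give \(\RR(\hat s^+)\) next to
\(\RR(s^-)\). A limiting shortfall of at least \(1-\RR(\hat s^+)\) occurs in
some equilibrium of every realisation. The remaining gap
\(\RR(\hat s^+)-\RR(s^-)\) depends on wiring that the reports do not reveal. The
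selecting networks are constructed for the purpose, and we do not claim that
they are typical.

\section{Conclusion}
For bounded kernels, the potential equilibria describe what gross and mutual
sector exposures imply about repayment. Each is the sole limit along some
realisation, and an equilibrium survives all realisations only when it is the
unique potential equilibrium. One-way claims can be ordered so that a vanishing
fraction of exceptional banks decides the outcome. Mutual claims cannot be
ordered in this way. Collecting net as well as gross exposures can therefore
establish a freeze that gross exposures leave in doubt.

\begingroup
\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem[Ahn et~al.(2023)]{ahnchenkim2023}
D.~Ahn, N.~Chen and K.-K. Kim. Robust risk quantification via shock propagation
in financial networks. \emph{Operations Research}, 2023.
doi:10.1287/opre.2020.0722.

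\bibitem[Amini and Wu(2026)]{aminiwu2026}
H.~Amini and Z.~Wu. Local weak limits for equilibrium and risk in economic
networks. arXiv:2609.27107, 2026.

\bibitem[Bach(2019)]{bach2019}
F.~Bach. Submodular functions: from discrete to continuous domains.
\emph{Mathematical Programming}, 175:419--459, 2019.

\bibitem[Eisenberg and Noe(2001)]{eisenbergnoe2001}
L.~Eisenberg and T.~H. Noe. Systemic risk in financial systems.
\emph{Management Science}, 47(2):236--249, 2001.

\bibitem[El~Kaissi(2026a)]{elkaissi2026a}
H.~El~Kaissi. Strategic repayment and latent fragility in financial networks:
why banks delay payments they can make. arXiv:2611.21262, 2026a.

\bibitem[El~Kaissi(2026b)]{elkaissi2026b}
H.~El~Kaissi. Strategic repayment on graphons: which payment freezes survive
network sampling. arXiv:2611.38328, 2026b.

\bibitem[El~Kaissi(2026c)]{elkaissi2026c}
H.~El~Kaissi. Liquidity commitments and strategic settlement in financial
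networks. arXiv:2612.19120, 2026c.

\bibitem[Hu et~al.(2024)]{hu2024}
F.~Hu, D.~Mitchell and S.~Tompaidis. Robust financial networks.
\emph{Operations Research}, 2024. doi:10.1287/opre.2022.0272.

\bibitem[Jackson and Pernoud(2024)]{jacksonpernoud2024}
M.~O. Jackson and A.~Pernoud. Credit freezes, equilibrium multiplicity, and
optimal bailouts in financial networks. \emph{Review of Financial Studies},
37(7), 2024.

\bibitem[Kajii and Morris(1997)]{kajiimorris1997}
A.~Kajii and S.~Morris. The robustness of equilibria to incomplete information.
\emph{Econometrica}, 65(6):1283--1309, 1997.

\bibitem[Kudekar et~al.(2011)]{kudekar2011}
S.~Kudekar, T.~Richardson and R.~Urbanke. Threshold saturation via spatial
coupling: why convolutional LDPC ensembles perform so well over the BEC.
\emph{IEEE Transactions on Information Theory}, 57(2):803--834, 2011.

\bibitem[Lorentz(1953)]{lorentz1953}
G.~G. Lorentz. An inequality for rearrangements.
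\emph{American Mathematical Monthly}, 60(3):176--179, 1953.

\bibitem[Morris(2000)]{morris2000}
S.~Morris. Contagion. \emph{Review of Economic Studies}, 67(1):57--78, 2000.

\bibitem[Oyama and Takahashi(2015)]{oyamatakahashi2015}
D.~Oyama and S.~Takahashi. Contagion and uninvadability in local interaction
games: the bilingual game and general supermodular games.
\emph{Journal of Economic Theory}, 157:100--127, 2015.

\bibitem[Parise and Ozdaglar(2023)]{pariseozdaglar2023}
F.~Parise and A.~Ozdaglar. Graphon games: a statistical framework for network
games and interventions. \emph{Econometrica}, 91(1):191--225, 2023.

\bibitem[P\k{e}ski(2021)]{peski2021}
M.~P\k{e}ski. Fuzzy conventions. arXiv:2108.13474, 2021.

\bibitem[Rokade and Parise(2023)]{rokadeparise2023}
K.~Rokade and F.~Parise. Graphon games with multiple equilibria: analysis and
computation. In \emph{Proceedings of the 24th ACM Conference on Economics and
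Computation}, 2023.

\bibitem[Topkis(1978)]{topkis1978}
D.~M. Topkis. Minimizing a submodular function on a lattice.
\emph{Operations Research}, 26(2):305--321, 1978.

\bibitem[Weinstein and Yildiz(2007)]{weinsteinyildiz2007}
J.~Weinstein and M.~Yildiz. A structure theorem for rationalizability with
application to robust predictions of refinements. \emph{Econometrica},
75(2):365--400, 2007.

\bibitem[Yedla et~al.(2014)]{yedla2014}
A.~Yedla, Y.-Y. Jian, P.~S. Nguyen and H.~D. Pfister. A simple proof of Maxwell
saturation for coupled scalar recursions.
\emph{IEEE Transactions on Information Theory}, 60(11):6943--6965, 2014.

\end{thebibliography}
\endgroup

\clearpage
\appendix
\numberwithin{equation}{section}

\section{Proofs}

Throughout, a superscript \(N\) on a function or kernel denotes its average over
the cells of the partition of \(I\) into \(N\) equal intervals, or over products
of those cells. The averages converge in \(L^1\) as \(N\to\infty\). We write
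\(K^N\) and \(S^N\) for the operators with kernels \(L^N\) and \(S^N\).

\subsection{Proofs for potential equilibria}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
The set \(\X\) is weakly compact in \(L^2\). The operator \(S\) is compact, so
\(t\mapsto\langle t,St\rangle\) is weakly continuous on \(\X\). The cost term is
convex and norm continuous. Thus \(\Psi(\cdot\mid y)\) is weakly upper
semicontinuous, and its maximisers form a nonempty weakly compact set.

We follow the lattice argument of \citet{topkis1978}. Real numbers satisfy
\((a\wedge a')(b\wedge b')+(a\vee a')(b\vee b')\ge ab+a'b'\). Since \(S\ge0\)
and the cost is pointwise,
\begin{equation}
 \Psi(t\wedge t'\mid y)+\Psi(t\vee t'\mid y')\ \ge\
 \Psi(t\mid y)+\Psi(t'\mid y')+\langle(t-t')_+,y'-y\rangle .
 \label{eq:super}
\end{equation}
Suppose \(y\le y'\), and let \(t,t'\) be maximisers for \(y,y'\). Then
\(t\wedge t'\) is a maximiser for \(y\), \(t\vee t'\) is a maximiser for \(y'\),
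and the last term of \eqref{eq:super} is zero. Taking \(y=y'\), a maximiser with
largest integral dominates all others, and one with smallest integral lies
below all others. Taking \(y\le y'\) gives monotonicity of \(H^\pm\). Taking
\(t'=s\) and \(y=y'=q+Ds\) shows that one-sided deviations suffice in
\eqref{eq:test}.

Let \(t\) be a maximiser and \(t'=F(m,y+St)\). For \(0<\lambda\le1\), convexity
gives
\[
 0\ge\Psi(t+\lambda(t'-t)\mid y)-\Psi(t\mid y)
 \ge\lambda\int_I\big[(t'-t)(y+St)-C(m,t')+C(m,t)\big]-O(\lambda^2).
\]
The integrand is nonnegative, and it is positive where \(t'\ne t\). Hence
\(t=t'\).

Set \(v_0=\one\) and \(v_{j+1}=H^+(q+Dv_j)\). The sequence decreases to a limit
\(v\). Since \(\Psi\) is jointly continuous in \(L^1\) on bounded profiles, \(v\)
maximises \(\Psi(\cdot\mid q+Dv)\). If a potential equilibrium \(s\) satisfies
\(s\le v_j\), then \(s\le H^+(q+Ds)\le v_{j+1}\). Thus \(v\) is the greatest
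potential equilibrium. Each \(v_j\) is nondecreasing in \(q\), and so is \(v\).
The argument from zero is symmetric.
\end{proof}

\begin{lemma}[Near-maximisers]
\label{lem:near}
Fix a bounded \(y\) and let \(\Psi^*=\max_\X\Psi(\cdot\mid y)\). For each
\(\varepsilon>0\) there is \(c<\infty\) such that, for all \(t\in\X\),
\[
 \|(t-H^+(y))_+\|_1+\|(H^-(y)-t)_+\|_1\le\varepsilon+c\,[\Psi^*-\Psi(t\mid y)].
\]
\end{lemma}

\begin{proof}
The left side is bounded, so it suffices to show that it tends to zero whenever
\(\Psi(t_j\mid y)\to\Psi^*\). Put \(t^+=H^+(y)\). By \eqref{eq:super},
\(\Psi(t_j\vee t^+\mid y)\ge\Psi(t_j\mid y)\). Every weak limit point of
\(t_j\vee t^+\) is therefore a maximiser lying above \(t^+\), and so equals
\(t^+\). Hence \(\|(t_j-t^+)_+\|_1=\int(t_j\vee t^+-t^+)\to0\). The other term
is symmetric.
\end{proof}

\subsection{Bounds that hold in every realisation}

\begin{lemma}[Rearrangement within sectors]
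\label{lem:rearrange}
Along a realisation, let \(y_n\to y\) in \(L^1\), with each \(y_n\) and \(y\)
bounded. If \(u_n\) maximises \(\Psi_n(\cdot\mid y_n)\), then
\(H^-(y)\preceq u_n\preceq H^+(y)\).
\end{lemma}

\begin{proof}
Fix \(N\). For \(u\in\X\) and \(\alpha\in(0,1)\), let \(u^{[\alpha]}\) be the
step profile whose value \(u_E^{[\alpha]}\) on a cell \(E\) is the
\(\alpha\)-quantile of \(u\) on \(E\). If \(\phi(x,v)\) is bounded, measurable
and constant in \(x\) on each cell, then
\begin{equation}
 \int_I\phi(x,u(x))\,dx=\int_0^1\!\!\int_I\phi(x,u^{[\alpha]}(x))\,dx\,d\alpha .
 \label{eq:quantile}
\end{equation}

For cells \(E,E'\), let \(\sigma_{EE'}\) be the value of the kernel \(S^N\) on
\(E\times E'\), and put \(\delta_{EE'}=\int_E|S_n\one_{E'}-S^N\one_{E'}|\). For
measurable \(U\subseteq E\) and \(V\subseteq E'\), positivity gives
\[
 \langle\one_U,S_n\one_V\rangle\le\langle\one_U,S_n\one_{E'}\rangle
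 \le\sigma_{EE'}|U|/N+\delta_{EE'} .
\]
Symmetry of \(S_n\) gives the same bound with \(|V|\) and \(\delta_{E'E}\).
Therefore
\[
 \langle\one_U,S_n\one_V\rangle\le
 \frac{\sigma_{EE'}}{N^2}\min\{N|U|,N|V|\}+\delta_{EE'}+\delta_{E'E}.
\]
Take \(U=E\cap\{u>v\}\) and \(V=E'\cap\{u>v'\}\). Quantiles increase with
\(\alpha\), so the minimum is the measure of
\(\{\alpha:u_E^{[\alpha]}>v,\ u_{E'}^{[\alpha]}>v'\}\). Integrating over
\(v,v'\in[0,1]\) and summing over cells yields
\begin{equation}
 \langle u,S_nu\rangle\le
 \int_0^1\langle u^{[\alpha]},S^Nu^{[\alpha]}\rangle\,d\alpha
 +2\sum_{E,E'}\delta_{EE'} .
 \label{eq:sort}
\end{equation}
By (R3), \(\limsup_n\sum_{E,E'}\delta_{EE'}\le\|S-S^N\|_{L^1(I^2)}\).

Let \(\Psi^N\) be the potential formed from \(y^N,S^N,m^N\), and put
\[
 \eta_N=\|y-y^N\|_1+\|S-S^N\|_{L^1(I^2)}+\int_I\sup_{v}|C(m,v)-C(m^N,v)| .
\]
Uniform continuity of \(C\) gives \(\eta_N\to0\), and
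\(|\Psi^N-\Psi(\cdot\mid y)|\le\eta_N\) on \(\X\). Use \eqref{eq:sort} for the
quadratic term, and (R2) with \eqref{eq:quantile} for the other terms. As
\(n\to\infty\), uniformly in \(u\),
\[
 \Psi_n(u\mid y_n)\le\int_0^1\Psi^N(u^{[\alpha]})\,d\alpha+\eta_N+o(1)
 \le\int_0^1\Psi(u^{[\alpha]}\mid y)\,d\alpha+2\eta_N+o(1).
\]
Put \(t^+=H^+(y)\). By optimality and \eqref{eq:strong},
\(\Psi_n(u_n\mid y_n)\ge\Psi_n(t^+\mid y_n)\to\Psi^*\). Hence
\[
 \limsup_n\int_0^1\big[\Psi^*-\Psi(u_n^{[\alpha]}\mid y)\big]\,d\alpha\le2\eta_N .
\]
Apply \eqref{eq:quantile} to \(\phi(x,v)=(v-(t^+)^N(x))_+\), and then apply
Lemma~\ref{lem:near} to each \(u_n^{[\alpha]}\). This gives
\[
 \limsup_n\|(u_n-t^+)_+\|_1\le\varepsilon+2c\eta_N+2\|t^+-(t^+)^N\|_1 .
\]
The constant \(c\) does not depend on \(N\). Let \(N\to\infty\) and then
\(\varepsilon\downarrow0\). The lower bound follows in the same way.
\end{proof}

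\begin{proof}[Proof of Proposition~\ref{prop:confine}]
Let \(v_0=\one\) and \(v_{j+1}=H^+(q+Dv_j)\). We show by induction that
\(\hat s_n\preceq v_j\) for each \(j\). The case \(j=0\) is clear. If the claim
holds for \(j\), then \(\hat s_n\vee v_j\to v_j\). By \eqref{eq:strong},
\(y_n=q_n+D_n(\hat s_n\vee v_j)\to q+Dv_j\). Proposition~\ref{prop:structure},
applied to the finite economy, and Lemma~\ref{lem:rearrange} give
\[
 \hat s_n\le H_n^+(q_n+D_n\hat s_n)\le H_n^+(y_n)\preceq v_{j+1}.
\]
Since \(v_j\to\hat s^+\), we obtain \(\hat s_n\preceq\hat s^+\). The lower bound
is symmetric.
\end{proof}

\subsection{The selecting network}

\begin{lemma}[A stationary front]
\label{lem:front}
Let \(s\in\X\), \(0\le\beta\le1\), \(S'=\beta S\) and \(y=q+(K-S')s\). Let
\((z_\xi)_{\xi\in\mathbb Z}\) be a monotone sequence in \(\X\) with \(z_\xi=s\)
for \(\xi\le0\). Suppose that for each \(\xi\ge1\),
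\begin{equation}
 \int_I\big[C(m,z_{\xi-1})-C(m,z_\xi)\big]\ \ge\
 \big\langle z_{\xi-1}-z_\xi,\;y+S'(w*z)_\xi\big\rangle .
 \label{eq:front}
\end{equation}
Then \(z_\infty=\lim_{\xi\to\infty}z_\xi\) and \(d=s-z_\infty\) satisfy
\[
 \Gamma_s(z_\infty)\le\frac\beta2\Big(1+\frac1{2k}\Big)\langle d,Sd\rangle .
\]
\end{lemma}

\begin{proof}
The increments \(d_\xi=z_{\xi-1}-z_\xi\) have a common sign, vanish for
\(\xi\le0\) and sum to \(d\). All series below therefore converge absolutely,
and \(\langle d_\xi,S'd_\zeta\rangle\ge0\). Since
\(z_\xi=z_\infty+\sum_{\zeta>\xi}d_\zeta\),
\[
 (w*z)_\xi=z_\infty+\sum_\zeta W(\zeta-\xi)\,d_\zeta,\qquad
 W(j)=\sum_{i<j}w(i).
\]
Symmetry of \(w\) gives \(W(j)+W(-j)=1-w(j)\ge1-1/(2k)\). Using symmetry of
\(S'\) to exchange \(\xi\) and \(\zeta\),
\begin{align*}
 \sum_\xi\langle d_\xi,S'(w*z)_\xi\rangle
 &=\langle d,S'z_\infty\rangle
 +\frac12\sum_{\xi,\zeta}\big(1-w(\zeta-\xi)\big)\langle d_\xi,S'd_\zeta\rangle\\
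 &\ge\langle d,S'z_\infty\rangle+\frac12\Big(1-\frac1{2k}\Big)\langle d,S'd\rangle .
\end{align*}
Sum \eqref{eq:front} over \(\xi\ge1\) and use \(y+S'z_\infty=q+Ks-S'd\). The
result is
\[
 \int_I\big[C(m,s)-C(m,z_\infty)\big]\ \ge\
 \langle d,q+Ks\rangle-\frac12\Big(1+\frac1{2k}\Big)\langle d,S'd\rangle,
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:select}]
Since \(s\) is an equilibrium, \(u\equiv s\) is a solution. Put
\(\beta=1-1/k\) and \(y=q+(K-S')s\), so that \(F(m,y+S's)=s\). We first study a
half-line. Set \(z_\xi^{(j)}=s\) for \(\xi\le0\) and all \(j\). For \(\xi\ge1\),
set
\[
 z_\xi^{(0)}=0,\qquad z_\xi^{(j+1)}=F\big(m,y+S'(w*z^{(j)})_\xi\big).
\]
By induction, \(z_\xi^{(j)}\) is at most \(s\), nondecreasing in \(j\) and
nonincreasing in \(\xi\). Its limit in \(j\) solves
\(z_\xi=F(m,y+S'(w*z)_\xi)\) for \(\xi\ge1\). Comparing the optimal action
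\(z_\xi\) with \(z_{\xi-1}\) in \eqref{eq:response} gives \eqref{eq:front}.
Condition \eqref{eq:test} and Lemma~\ref{lem:front} now yield
\[
 \tfrac12\langle d,Sd\rangle\le\Gamma_s(z_\infty)
 \le\tfrac12\Big(1-\frac1k\Big)\Big(1+\frac1{2k}\Big)\langle d,Sd\rangle .
\]
The product of the two brackets is less than one, and
\(\langle d,Sd\rangle\ge0\). Hence \(\Gamma_s(z_\infty)=0\). Since \(s\) is the
unique best response to itself, \(z_\infty=s\). Thus \(z_\xi^{(j)}\uparrow s\)
for every \(\xi\). Starting from \(z_\xi^{(0)}=\one\) for \(\xi\ge1\) reverses
the monotonicities. Lemma~\ref{lem:front} covers that case as well, and gives
iterates decreasing to \(s\).

Let \(u\) solve the anchored game. We have \(u_0\equiv s\). Suppose
\(u_{a-1}\equiv s\), where \(1\le a\le k-1\), and extend \(u_a\) periodically to
\(\mathbb Z\). Each \(u_{a,\xi}\) equals either \(s\) or
\(F(m,y+S'(w*u_a)_\xi)\), and it equals \(s\) for \(-k<\xi\le0\). Induction on
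\(j\) shows that, for all \(\xi>-k\), it lies between the \(j\)-th lower and
upper half-line iterates. Hence \(u_a\equiv s\).
\end{proof}

\paragraph{The finite networks.}
For \(k\ge3\) and \(N\ge1\), define a network \(\mathcal N(k,N)\) on the
\(n=Nk^3\) banks \((i,a,\xi)\), where \(i\) is a cell and \((a,\xi)\) is a site.
Write \(NL_{ij}^N\) and \(NS_{ij}^N\) for the values of the averaged kernels.
Bank \((i,a,\xi)\) owes
\[
 \frac{(1-1/k)S_{ij}^N}{2k}\ \text{ to }(j,a,\xi+l)\text{ for }1\le|l|\le k,
 \qquad L_{ij}^N-(1-1/k)S_{ij}^N\ \text{ to }(j,a+1,\xi).
\]
The diagonal is zero. Debts of the first kind are symmetric. Debts of the second
kind are never reciprocated, because \(k\ge3\). Each bank's liabilities and
claims are at most \(\|L\|_\infty\).

Order the banks so that those with first index \(i\) fill the \(i\)-th cell. For
\(f\) constant on cells, \(K_nf=K^Nf\) and \(S_nf=(1-1/k)S^Nf\). Taking
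\(f=(\one_E)^N\) gives
\[
 \|K_n\one_E-K\one_E\|_1\le2\|L\|_\infty\|f-\one_E\|_1+\|L^N-L\|_{L^1(I^2)} .
\]
The analogous bound for \(S_n\) has the extra term \(\|L\|_\infty/k\). Thus (R1)
and (R3) hold whenever \(k,N\to\infty\).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let \(s\) be a potential equilibrium, and let \(s_i^N\) be its cell
averages. Put
\[
 \chi_i=\Big\lfloor\sum_{j\le i}s_j^N\Big\rfloor
       -\Big\lfloor\sum_{j<i}s_j^N\Big\rfloor\in\{0,1\},
\]
and let \(\chi_{(N)}\) be the corresponding step profile. Then
\(|\int_0^x(\chi_{(N)}-s)|\le2/N\) for all \(x\), so \(\chi_{(N)}\to s\) weakly
in \(L^2\). Compactness of \(K\) and \(S\), together with convergence of the
averaged kernels, gives
\begin{equation}
 K^N\chi_{(N)}\to Ks,\qquad S^N\chi_{(N)}\to Ss\qquad\text{in }L^1 .
 \label{eq:anchors}
\end{equation}
On \(\mathcal N(k,N)\), give bank \((i,a,\xi)\) the marks \((q_i^N,m_i^N)\). At
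anchors, replace its liquidity by \((2\chi_i-1)(\Lambda+\|L\|_\infty)\), so that
it pays \(\chi_i\) regardless of receipts. Anchors have measure at most \(2/k\),
so (R2) holds as \(k,N\to\infty\).

Fix \(k\). Hold the anchors at \(\chi_{(N)}\), and iterate best responses at the
other sites from zero and from one. Every finite equilibrium lies between the
two \(j\)-th iterates. By \eqref{eq:anchors}, uniform continuity of \(F\) and
induction on \(j\), these iterates converge at each non-anchor site, as
\(N\to\infty\), to the corresponding iterates of \eqref{eq:anchored}. The latter
converge monotonically in \(j\) to solutions of the anchored game, and hence to
\(s\) by Proposition~\ref{prop:select}. We can therefore choose \(N_k\)
increasing in \(k\) so that every equilibrium \(u\) of \(\mathcal N(k,N_k)\) has
\(\|u_{a,\xi}-s\|_1\le1/k\) at each non-anchor site. Averaging over sites, its
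step profile is within \(3/k+2\|s-s^{N_k}\|_1\) of \(s\). Thus \(s\) is
selectable.

Conversely, suppose that all equilibria of a realisation converge to \(s\). Then
so do its potential equilibria \(\hat s_n\). By \eqref{eq:strong},
\(y_n=q_n+D_n\hat s_n\to q+Ds\) and \(S_n\hat s_n\to Ss\). For each \(t\in\X\),
passing to the limit in \(\Psi_n(\hat s_n\mid y_n)\ge\Psi_n(t\mid y_n)\) gives
\(\Psi(s\mid q+Ds)\ge\Psi(t\mid q+Ds)\).

(ii) If \(s=\hat s^-=\hat s^+\), Proposition~\ref{prop:confine} shows that the
finite potential equilibria converge to \(s\) along every realisation. They
exist and are exact equilibria by Proposition~\ref{prop:structure}. Otherwise
there is a potential equilibrium \(s'\ne s\). Along a realisation that selects
\(s'\), no sequence of equilibria converges to \(s\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
By \eqref{eq:strong}, (R2) and uniform continuity of \(F\),
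\(B_n^j(0)\to B^j(0)\) for each \(j\). Since \(B_n^j(0)\le s_n^-\) and
\(B^j(0)\to s^-\), we have \(s^-\preceq s_n^-\). Similarly
\(s_n^+\preceq s^+\). The other two bounds in \eqref{eq:bounds} follow from
\(s_n^-\le\hat s_n\le s_n^+\) and Proposition~\ref{prop:confine}. Positivity of
\(K_n\), (R1) and \eqref{eq:strong} transfer all four bounds to repayment rates.

Theorem~\ref{thm:main}(i) attains the bounds \(\hat s^+\) and \(\hat s^-\). To
attain \(s^-\), put \(y=q+Ks^-\) and \(t_N=F(m^N,y^N)\), so that \(t_N\to s^-\).
Use \(\mathcal N(k,N)\) without anchors, with marks \(m^N\) and liquidity
\(y^N-K^Nt_N\). This liquidity converges to \(q\), and \(t_N\) is an exact
equilibrium. Hence \(s^-\preceq s_n^-\le t_N\), and \(s_n^-\to s^-\). The same
construction attains \(s^+\).

Finally, fix \(\lambda\in[0,1]\) and take \(k\) disjoint copies of
\(\mathcal N(k,N_k)\). Give \(\lfloor\lambda k\rfloor\) of them the marks that
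select \(\hat s^+\), and the others the marks that attain \(s^-\). Ordering all
banks by their first index gives a realisation. The copies have equal total
liabilities, so the least repayment rate tends to
\(\lambda\RR(\hat s^+)+(1-\lambda)\RR(s^-)\). The greatest rate is handled in
the same way.
\end{proof}

\begin{remark}
The constructions use only that the step approximations are uniformly bounded
and converge in \(L^1\). They can therefore be kept inside the settlement game.
Retain as debtors the cells at least half of which lie in \(A\). Set the other
rows of \(L^N\), and the corresponding rows and columns of \(S^N\), to zero.
Form the marks from the cell averages of \(e,h,\nu\), taking \(\mathcal M\) wide
enough to contain them. Changes to \(q\) are needed only on debtor cells, where
they are changes to \(e\).
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:mutual}]
At \(S=0\), condition \eqref{eq:test} is the equilibrium condition. For
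\(t\le s\) or \(t\ge s\), its right side is nondecreasing in \(S\), and its left
side does not involve \(S\). The nonempty set of potential equilibria therefore
shrinks as \(S\) rises. If \(S=L\), then \(D=0\) and the potential equilibria
are the maximisers of \(\Psi(\cdot\mid q+\lambda)\). For \(\lambda<\lambda'\),
the vanishing of the last term in \eqref{eq:super} gives
\(H^+(q+\lambda)\le H^-(q+\lambda')\). The open intervals between
\(\int H^-(q+\lambda)\) and \(\int H^+(q+\lambda)\) are thus disjoint, and only
countably many are nonempty. Theorem~\ref{thm:main} gives each conclusion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
The kernel \(S\) vanishes off \(A\times A\), and zero is optimal off \(A\). For
\(s=\one_A\), it therefore suffices to check \eqref{eq:test} at \(t=\one_A-d\).
There \(\Gamma_s(t)=\int_A[(q+\bar z-m)d+\frac12md^2]\), and
\eqref{eq:settlement} turns this into the left side of \eqref{eq:full}. If the
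condition fails, then \(\hat s^+\le\one_A\) and \(\hat s^+\ne\one_A\), so
\(\RR(\hat s^+)<1\). Theorem~\ref{thm:bounds} completes the proof.
\end{proof}

\subsection{Bounded interventions}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
(i) Without guarantees, the least rate is \(\RR(s^-)\le R^\star<R\), so
\(G_r(R)\ge1\). If \(G_r(R)/r\to0\) along a subsequence, the guaranteed networks
form a realisation, since a liquidity of \(\Lambda\) suffices for a guarantee.
This contradicts Theorem~\ref{thm:bounds}.

(ii) Choose \(\varepsilon>0\) so that \(s=\hat s^+[q-\varepsilon]\) has
\(\RR(s)>R\). Choose \(k\ge3\) with \(4k\varepsilon>\|S\one\|_\infty\). Set
\(z_\xi^{(j)}=s\) for \(\xi\le0\). For \(\xi\ge1\), set
\[
 z_\xi^{(0)}=0,\qquad
 z_\xi^{(j+1)}=s\wedge F\big(m,q+Ds+S(w*z^{(j)})_\xi\big).
\]
The iterates increase to a limit \(z\) that is nonincreasing in \(\xi\). For
\(\xi\ge1\), the action \(z_\xi(x)\) maximises the concave objective in
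\eqref{eq:response} over \([0,s(x)]\), an interval that contains
\(z_{\xi-1}(x)\). Lemma~\ref{lem:front} thus applies with \(\beta=1\). Condition
\eqref{eq:test} at liquidity \(q-\varepsilon\) gives
\(\Gamma_s(z_\infty)\ge\frac12\langle d,Sd\rangle+\varepsilon\|d\|_1\), where
\(\Gamma_s\) is evaluated at \(q\). Hence
\[
 \varepsilon\|d\|_1\le\frac{\langle d,Sd\rangle}{4k}
 \le\frac{\|S\one\|_\infty}{4k}\|d\|_1,
\]
so \(d=0\) and \(z_\xi^{(j)}\uparrow s\) for each \(\xi\). These profiles are
constant on the \(N\) sectors, so there is \(J\) with
\(S(w*z^{(J)})_1\ge Ss-\varepsilon\) everywhere. Since
\(s=F(m,q-\varepsilon+Ks)\), it follows that \(z_1^{(J+1)}=s\).

Put \(\ell=(J+1)k+1\) and take \(r>2\ell\). Form a ring of banks \((i,\xi)\),
where \(i\) is a sector and \(\xi\in\mathbb Z_r\) is a layer. Bank \((i,\xi)\)
owes \(S_{ij}/(2k)\) to \((j,\xi+l)\) for \(1\le|l|\le k\), and
\(L_{ij}-S_{ij}\) to \((j,\xi+\ell)\). The offsets \(\pm1,\ldots,\pm k,\pm\ell\)
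are distinct modulo \(r\), so the ring is an exact network. Guarantee the
\(N\ell\) banks in layers \(-\ell<\xi\le0\). Any equilibrium, extended
periodically, satisfies
\begin{equation}
 u_\xi\ge F\big(m,q+Du_{\xi-\ell}+S(w*u)_\xi\big)\ \text{ for all }\xi,
 \qquad u_\xi\ge s\ \text{ for }-\ell<\xi\le0 .
 \label{eq:ring}
\end{equation}

Suppose that \(u_\xi\ge s\) for \(\zeta-\ell<\xi\le\zeta\). We claim that for
\(0\le j\le J+1\),
\[
 u_{\zeta+\xi}\ge z_\xi^{(j)}\qquad\text{whenever }-k<\xi\le1+(J+1-j)k .
\]
This holds for \(j=0\), and it holds for \(\xi\le0\) at every \(j\). To pass
from \(j\) to \(j+1\), take \(1\le\xi\le1+(J-j)k\). Then \(\xi\le\ell\), so
\(u_{\zeta+\xi-\ell}\ge s\). The window around \(\xi\) lies in the range covered
at step \(j\), and \eqref{eq:ring} gives the claim. At \(j=J+1\) we obtain
\(u_{\zeta+1}\ge s\). Induction on \(\zeta\ge0\) gives \(u_\xi\ge s\) in every
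layer. Thus \(G_r(R)\le N\ell\).

(iii) Take the disjoint union of a main ring with \(r-r_0\) layers and a spare
ring with \(r_0\) layers, both built as in (ii). This is an exact network. Call
the banks in layers \(-\ell<\xi\le0\) of the main ring the \emph{starters}, and
let \(Z=\ell\sum_{i,j}L_{ij}>0\) be their total claims. Fix \(r_0>2\ell\) so
large that the spare banks of the sector that always pays in full owe a total
\(Y\ge Z\).

Delete all debts owed to starters. Let \(\mu_j\) be the amount removed from
debtor \(j\), and \(\pi_i\) the amount removed from creditor \(i\). Also delete
a fraction \(Z/Y\) of each debt of the always-paying spare banks, with removed
amounts \(\mu'_{j'}\) and \(\pi'_{i'}\). Each of the four vectors sums to \(Z\).
Add a debt \(\mu'_{j'}\pi_i/Z\) from \(j'\) to \(i\), and a debt
\(\mu_j\pi'_{i'}/Z\) from \(j\) to \(i'\). This restores every bank's two
totals. New debts join different rings, so the diagonal stays zero. Only the
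starters, their former debtors and the spare ring are involved, so the number of
changed entries is bounded independently of \(r\).

The starters now receive their claims in full and pay
\(F(m,q+K\one)\ge s\). All other banks in the main ring keep their claims. Thus
\eqref{eq:ring} holds on the main ring at every equilibrium, and the argument of
(ii) gives a repayment rate of at least \((1-r_0/r)\RR(s)\). This exceeds \(R\)
for large \(r\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:totals}]
Fix \(r_1\) and a liability matrix for the \(r_1\)-fold replica. Regard it as a
sector economy with one sector per bank and \(S=0\), and let \(s\) be its
greatest equilibrium. With \(S=0\), condition \eqref{eq:ring} reads
\(u_\xi\ge B(u_{\xi-\ell})\). It therefore gives \(u_\xi\ge s\) in every layer,
with no reduction in liquidity. The rewiring in the proof of
Theorem~\ref{thm:few}(iii) yields matrices, for large multiples \(r\) of
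\(r_1\), whose least rates are at least \(\RR(s)-o(1)\). For other \(r\), wire
each of the fewer than \(r_1\) remaining copies as in the original economy.
Hence \(\liminf_rR_r^-\ge\sup_{r_1}R_{r_1}^+\). Since \(R_r^-\le R_r^+\), both
sequences converge to this supremum.
\end{proof}

\subsection{The homogeneous core}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Every equilibrium \(s\) has the fixed responses outside the core and a constant
value \(v\) on it. By Proposition~\ref{prop:structure}, every maximiser of
\(\Psi(\cdot\mid q+Ds)\) solves \(t=F(m,q+Ds+St)\). It therefore has the same
responses outside the core and a constant value \(u\) on it. Up to a positive
factor and an additive constant, the potential of such a profile is
\[
 u\,\big(g+(1-\varrho)bv\big)+\tfrac12(\varrho b-1)u^2 .
\]

If \(\varrho b\le1\), this function is concave, and its first-order condition at
\(u=v\) is the equilibrium condition. Both corners are then potential
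equilibria, so both are selectable and neither survives. This agrees with the
statement, because \(g\le0\) and \(g+b\ge1\) give
\(\varrho/2\le1/(2b)\le\theta\le1-1/(2b)\le1-\varrho/2\).

If \(\varrho b>1\), the function is strictly convex, so only the corners can be
potential equilibria. Its value at \(u=1\) less its value at \(u=0\) is
\(b[(1-\varrho)v+\varrho/2-\theta]\). Thus \(v=0\) is a potential equilibrium
exactly when \(\theta\ge\varrho/2\), and \(v=1\) is one exactly when
\(\theta\le1-\varrho/2\). Theorem~\ref{thm:main} gives the result.
\end{proof}

\end{document}
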